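\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\def\A{{\bf A}}
\def\B{{\bf B}}
\def\G{{\bf G}}
\def\I{{\bf I}}
\def\J{{\bf J}}
\def\K{{\bf K}}
\def\W{{\bf W}}
\def\0{{\bf 0}}
\def\bb{{\bf b}}
\def\h{{\bf h}}
\def\m{{\bf m}}
\def\p{{\bf p}}
\def\q{{\bf q}}
\def\vv{{\bf v}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\bom{\boldsymbol{\omega}}
\def\jj{{\rm j}}
\def\Tr{{\rm T}}

\title{A Short Proof of the Controllability of the Linearized Spacecraft
Model Using Only Magnetic Torques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A nadir pointing spacecraft with a diagonal inertia matrix, actuated by
magnetic coils in a dipole field, is described near its equilibrium by a
linear periodic system. Yang's theorem states that this system is not
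controllable on the magnetic equator, and that it is controllable on the
other orbits if the moments of inertia satisfy two inequalities. We give a
short proof that examines a single harmonic of the adjoint solution and needs
no rank computation. The proof covers polar orbits and uses neither
inequality. For all positive moments of inertia, and with no bound on the
input, the linear model is controllable on any given time interval if and only
if the orbit is not in the plane of the magnetic equator.
\end{abstract}

\section{Introduction}

Magnetic coils are a light and dependable way to control the attitude of a
small spacecraft, but the torque they produce is always perpendicular to the
local field. Three-axis control therefore relies on the change of the field
direction along the orbit. Designs based on a linear periodic model, such as
the linear quadratic regulator of \cite{psiaki01}, raise the question of
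whether that model is controllable. The corresponding nonlinear question was
studied by Bhat \cite{bhat05}.

Yang \cite{yang15} considered the linearized reduced quaternion model of a
nadir pointing spacecraft with principal moments of inertia
$J_{11},J_{22},J_{33}$. His main theorem states that the model is not
controllable if the orbit lies in the plane of the magnetic equator, and that
it is controllable on every other orbit provided
\begin{equation}
J_{33} \neq J_{22}, \qquad
J_{22}(J_{11}-J_{22}+J_{33}) \neq 6J_{33}(J_{33}-J_{11}).
\label{yang}
\end{equation}
The proof builds a $6\times 9$ matrix from the derivatives of the input
matrix and expands one of its $6\times 6$ minors at a quarter of the orbital
period. That minor contains the cosine of the magnetic inclination as a
factor (see equation (31) in the arXiv version of \cite{yang15}). The
computation therefore leaves out polar orbits, although the statement
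includes them.

Sutherland, Kolmanovsky, and Girard \cite{skg17} applied the same method to a
spacecraft with drag panels and obtained conditions that reduce to
(\ref{yang}) when the panels are removed. Morozov and Kalenova \cite{mk20}
took a different route: they reduced the periodic system to a time-invariant
one and studied controllability through the reduced system. We have not
compared their conditions with ours, and we claim no priority over that work
for the criterion below. Our contribution is its proof.

In this paper, we prove that Yang's linear model, with arbitrary positive
$J_{11},J_{22},J_{33}$ and unconstrained input, is controllable exactly when
the orbit is not equatorial. This contains the whole of Yang's theorem. The
idea is that a loss of controllability would give a free motion of the
spacecraft that stays parallel to the magnetic field. The highest frequency
of this motion would have to solve two scalar quadratic equations, and a sign
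check shows that it cannot. The general tools are classical. The passage to
the adjoint equation is due to Kalman \cite{kalman60}, testing one mode is in
the spirit of the Hautus test \cite{hautus69}, and isolating an extreme
harmonic is a familiar device for periodic equations.

Section 2 recalls the model. Section 3 proves the controllability theorem,
and Section 4 concludes the paper.

\section{The linear time-varying model}

Let $\J={\rm diag}(J_{11},J_{22},J_{33})$, with positive diagonal entries, be
the inertia matrix. Let $\q$ be the vector part of the attitude quaternion
and $\bom$ the body rate, both relative to the local vertical and local
horizontal frame. Let $\m$ be the magnetic moment of the coils and $\omega_0$
the orbit rate. Replacing $t$, $\bom$, $\m$ by $\omega_0 t$, $\bom/\omega_0$,
$\m/\omega_0^2$ does not affect controllability, so we take $\omega_0=1$. Put
\[
d=J_{33}-J_{22}, \qquad g=J_{11}+d,
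\]
and
\[
\K=\begin{bmatrix} -4d & 0 & 0\\ 0 & 3(J_{11}-J_{33}) & 0\\
0 & 0 & J_{33}-g \end{bmatrix}, \qquad
\G=\begin{bmatrix} 0 & 0 & g\\ 0 & 0 & 0\\ -g & 0 & 0 \end{bmatrix}.
\]
In this notation, the model given by equations (3)--(6) of \cite{yang15} is
\begin{equation}
\begin{bmatrix} \dot{\q}\\ \dot{\bom} \end{bmatrix}
=\begin{bmatrix} \0_3 & \frac12\I_3\\ -2\J^{-1}\K & -\J^{-1}\G \end{bmatrix}
\begin{bmatrix} \q\\ \bom \end{bmatrix}
+\begin{bmatrix} \0\\ \J^{-1}(\m\times\bb(t)) \end{bmatrix}
=:\A\x+\B(t)\m,
\label{model}
\end{equation}
with the dipole field of \cite{psiaki01},
\begin{equation}
\bb(t)=\frac{\mu_f}{a^3}
\left[\, \sin i_m\cos t,\ -\cos i_m,\ 2\sin i_m\sin t \,\right]^{\Tr}.
\label{field}
\end{equation}
Here $\mu_f>0$ is the dipole strength, $a$ is the semi-major axis, and $i_m$
is the inclination of the orbit to the magnetic equator. The orbit lies in
the plane of the magnetic equator exactly when $\sin i_m=0$.

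\section{The proof of the controllability}

Fix any $t_0<t_f$. We use the same notion of controllability as
\cite{yang15}.

\begin{definition}
System (\ref{model}) is controllable on $[t_0,t_f]$ if every initial state
$\x(t_0)$ can be steered to $\x(t_f)=\0$ by a continuous input $\m(t)$.
\end{definition}

The only fact we need from control theory is the following standard one
\cite{kalman60,rugh93}.

\begin{theorem}
\label{dual}
Let $\A$ be constant and $\B(t)$ continuous. If $\dot{\x}=\A\x+\B(t)\m$ is
not controllable on $[t_0,t_f]$, then $\dot{\p}=-\A^{\Tr}\p$ has a nonzero
real solution such that $\p(t)^{\Tr}\B(t)=\0$ on $[t_0,t_f]$.
\end{theorem}

Indeed, let
$\W=\int_{t_0}^{t_f}e^{\A(t_0-t)}\B(t)\B(t)^{\Tr}e^{\A^{\Tr}(t_0-t)}\,dt$.
If $\W$ is invertible, the input
$\m(t)=-\B(t)^{\Tr}e^{\A^{\Tr}(t_0-t)}\W^{-1}\x(t_0)$ gives $\x(t_f)=\0$.
Otherwise, take $\p(t)=e^{\A^{\Tr}(t_0-t)}\p_0$ with $\p_0\neq\0$ in the
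kernel of $\W$.

\medskip

We begin with the equatorial orbit, $\sin i_m=0$. Here $b_1=b_3=0$, so the
second component of $\m\times\bb$ vanishes. The pair $(q_2,\omega_2)$ then
obeys a homogeneous linear equation that does not involve $\m$, and a nonzero
initial value of this pair never reaches zero. Hence (\ref{model}) is not
controllable.

Next, let $\sin i_m\neq 0$, and suppose that (\ref{model}) is not
controllable on $[t_0,t_f]$. We reach a contradiction in three steps.

\medskip
\noindent{\it Step 1: a free motion parallel to the field.}
Write the solution given by Theorem \ref{dual} as
$\p=[\z^{\Tr},(\J\y)^{\Tr}]^{\Tr}$. Since $\G^{\Tr}=-\G$, the adjoint
equation reads $\dot{\z}=2\K\y$, $\J\dot{\y}=-\frac12\z-\G\y$. Therefore
\begin{equation}
\J\ddot{\y}+\G\dot{\y}+\K\y=\0,
\label{free}
\end{equation}
and $\y\not\equiv\0$, because $\y\equiv\0$ would force $\z\equiv\0$. The
condition $\p^{\Tr}\B=\0$ says that $\y^{\Tr}(\m\times\bb)=0$ for every $\m$,
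so $\y$ is parallel to $\bb$. Thus, on $[t_0,t_f]$,
\begin{equation}
\y(t)=\lambda(t)\h(t), \qquad
\h(t)=[\cos t,\ -\cot i_m,\ 2\sin t]^{\Tr},
\label{parallel}
\end{equation}
where necessarily $\lambda=y_1\cos t+\frac12y_3\sin t$.

\medskip
\noindent{\it Step 2: its highest frequency.}
Let $\jj=\sqrt{-1}$. Since $\p$ solves a linear equation with constant
coefficients, the components of $\y$ are exponential polynomials, and hence
so is $\lambda$. That is, $\lambda$ is a finite, nonempty sum
\[
\lambda(t)=\sum_{\nu}c_{\nu}(t)e^{\jj\nu t}
\]
with distinct complex frequencies $\nu$ and nonzero polynomials $c_\nu$. Such
expansions are unique, because the functions $t^ke^{\jj\nu t}$ are linearly
independent on any interval. Fix a frequency $\nu$ of $\lambda$ with the
largest real part. As $\lambda$ is real, $-\bar{\nu}$ is also a frequency, so
${\rm Re}\,\nu\ge 0$. Set
\[
w=\nu+1, \qquad \mbox{so that} \qquad {\rm Re}\,w\ge 1.
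\]
The frequencies of $\h$ lie in $\{-1,0,1\}$, and its term of frequency $1$ is
$\frac12\vv e^{\jj t}$ with $\vv=[1,0,-2\jj]^{\Tr}$. Neither $\nu+1$ nor
$\nu+2$ is a frequency of $\lambda$, so the term of frequency $w$ in
$\y=\lambda\h$ is exactly $\frac12c_\nu(t)\vv e^{\jj wt}$. With
$k=\deg c_\nu$, the coefficient of $t^ke^{\jj wt}$ in (\ref{free}) gives
\[
(-w^2\J+\jj w\G+\K)\vv=\0.
\]
The first row is $-J_{11}w^2+2gw-4d=0$, which factors because $g=J_{11}+d$.
Together with the third row divided by $\jj$, we obtain
\begin{subequations}
\label{two}
\begin{gather}
(2-w)(J_{11}w-2d)=0, \label{roll}\\
2J_{33}(w^2-1)+g(2-w)=0. \label{yaw}
\end{gather}
\end{subequations}

\medskip
\noindent{\it Step 3: the sign check.}
The value $w=2$ does not satisfy (\ref{yaw}). So (\ref{roll}) gives
$w=2d/J_{11}$, which is real, and therefore $w\ge1$. Hence $0<J_{11}\le 2d$,
and since $d<J_{33}$,
\[
0<g=J_{11}+d\le 3d<3J_{33}.
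\]
The left side of (\ref{yaw}) now equals
\[
(w-1)\left[\,2J_{33}(w+1)-g\,\right]+g\ \ge\ g\ >\ 0,
\]
which is a contradiction.

\medskip

We have proved the following theorem.

\begin{theorem}
\label{main}
Let $J_{11},J_{22},J_{33}>0$ and $t_0<t_f$. The linear time-varying system
(\ref{model}) with the field (\ref{field}) is controllable on $[t_0,t_f]$ if
and only if $\sin i_m\neq0$. In particular, it is not controllable when the
orbit lies in the plane of the magnetic equator, and it is controllable on
every other orbit, polar orbits included, whether or not (\ref{yang}) holds.
\end{theorem}

\begin{remark}
The inequalities (\ref{yang}) come from examining a single instant. Substitute
(\ref{parallel}) into (\ref{free}) and set $t=\pi/2$. The three rows become
\[
2d\,\dot{\lambda}=0, \qquad
\cot i_m\left[J_{22}\ddot{\lambda}+3(J_{11}-J_{33})\lambda\right]=0, \qquad
2J_{33}\ddot{\lambda}-g\lambda=0.
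\]
They force $\lambda=\dot{\lambda}=\ddot{\lambda}=0$ at that instant exactly
when (\ref{yang}) holds and $\cos i_m\neq0$. These are the conditions under
which the minor in \cite{yang15} is nonzero.
\end{remark}

\begin{remark}
We have kept the signs of \cite{yang15}. The Euler angle model in
\cite{zhou15} has the opposite sign in the gyroscopic terms, that is, $-\G$ in
place of $\G$. Theorem \ref{main} also holds with this sign, provided
$J_{22}\le J_{11}+J_{33}$, as is true for every rigid body. The equatorial
case and Steps 1 and 2 go through in the same way, and (\ref{two}) becomes
\[
(2+w)(J_{11}w+2d)=0, \qquad 2J_{33}(w^2-1)+g(2+w)=0.
\]
Since ${\rm Re}\,w\ge1$, the first equation gives $w=-2d/J_{11}$, which is
real and at least $1$. Since $g\ge0$, the second then forces $w=1$ and $g=0$.
But $g=0$ means $d=-J_{11}$, and so $w=2$, a contradiction.
\end{remark}

\section{Conclusions}

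We have given a short proof of Yang's controllability theorem for the
linearized nadir pointing spacecraft with diagonal inertia in a dipole field.
Two scalar equations for one frequency take the place of the rank
computation. The same argument settles the polar orbits and shows that, for
this model with unconstrained input, the two inequalities on the moments of
inertia can be dropped.

\end{document}
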